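# A Direct Proof of the Min–Max Characterization of High-Dimensional Empirical Risk Minimization with Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Yaakoubi, Louart, Tiomoko and Liao (2026) characterize the mean and prediction variance of a convex empirical risk minimizer, for concentrated non-Gaussian data, through a deterministic saddle-point problem. Their derivation rests on a conjectured extension of the Convex Gaussian Min–Max Theorem (CGMT). We give a short unconditional proof in their setting. The main step is a Gaussian integration-by-parts formula for the test score, obtained from a martingale decomposition by averaging over the test sample. Combined with a first-order leave-one-out expansion, it turns the optimality condition into the fixed-point equations. A monotonicity inequality then finishes the proof. No comparison theorem, Poincaré inequality or interpolation between optimization problems is needed.

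## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of a pair $(x,y)\in\mathbb R^p\times\mathcal Y$, with $p=O(n)$. For convex losses $\mathcal L_y$ and a strongly convex regularizer $\rho$, empirical risk minimization (ERM) returns

$$
\hat\theta=\operatorname*{arg\,min}_{\theta\in\mathbb R^p}\Big\{\frac1n\sum_{i=1}^n\mathcal L_{y_i}(x_i^\top\theta)+\rho(\theta)\Big\}.\tag{1}
$$

Write $\mu_{\hat\theta}$ and $C_{\hat\theta}$ for the mean and covariance of $\hat\theta$, and $C_x$ for the covariance of $x$. With $H=\nabla^2\rho(0)$, set

$$
Q(\nu)=(H+\nu C_x)^{-1},\qquad K(\nu)=\tfrac1n\operatorname{tr}\big(C_xQ(\nu)\big),\qquad A(\nu)=\tfrac1n\operatorname{tr}\big((C_xQ(\nu))^2\big).
$$

Let $e_{\mathcal L_y}(u;\kappa)=\min_v\{\mathcal L_y(v)+(u-v)^2/(2\kappa)\}$ be the Moreau envelope, and let $z\sim\mathcal N(0,1)$. Yaakoubi et al. (2026) introduce

$$
\mathcal J(\mu,\alpha,\kappa;\beta,\nu)=\frac{\beta^2\kappa}2+\mathbb E\,e_{\mathcal L_y}(\mu^\top x+\alpha z;\kappa)+\rho(\mu)-\frac{\nu\alpha^2}2-\frac{\beta^2}2K(\nu).
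$$

Their main result, Theorem 4.3, states that the saddle-point coordinates $(\mu_*,\alpha_*)$ satisfy

$$
\|\mu_{\hat\theta}-\mu_*\|\longrightarrow0,\qquad \operatorname{tr}(C_xC_{\hat\theta})-\alpha_*^2\longrightarrow0.\tag{2}
$$

They deduce it from a non-Gaussian CGMT, which they leave as a conjecture.

The obstacle to a direct proof is to explain why $x^\top(\hat\theta-\mu_{\hat\theta})$ is Gaussian when the coordinates of $x$ are dependent. We show that first-order leave-one-out estimates already imply this.

### 1.1 Main Contributions

1. **(Proposition 4.1)** For smooth losses, the test score satisfies Gaussian integration by parts, up to an error $n^{-1/2+\varepsilon}$.
2. **(Theorem 5.4)** We prove (2). The loss need only be $\mathcal C^2$ and may grow quadratically. The matrix $C_x$ may be singular, and no lower bound on $\alpha_*$ or $p/n$ is imposed.
3. **(Theorem 6.1)** The test score is close in law to $x^\top\mu_*+\alpha_*z$, with no assumption that $\hat\theta$ is Gaussian.

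Two details of the original statement must be read as they are used in the original proofs: the normalization of the loss and the order of optimization in $\mathcal J$. Remark 5.5 explains why.

### 1.2 Related Work on Non-Gaussian ERM

The closest unconditional result we know is Theorem 4 of Zhang et al. (2026), an analogue of (2) under different hypotheses. It allows nonsmooth penalties, which we do not treat, but excludes the squared loss. Its proof adds three perturbations to the objective and interpolates to a surrogate problem. It then establishes a central limit theorem along the path, derives an asymptotic Hamilton–Jacobi equation, transports the moments and removes the perturbations. We work directly with the optimality condition of (1).

| | Yaakoubi et al. | Zhang et al. | This paper |
|---|---|---|---|
| Design | Lipschitz concentration | Poincaré, $\mathbb E[xx^\top]\succeq cI$ | Lipschitz concentration |
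| Loss | $\mathcal C^2$ | $\mathcal C^4$, bounded slope, strictly convex | $\mathcal C^2$ |
| Nonsmooth penalty | no | yes | no |
| Needs $\liminf\alpha_*>0$ for (2) | no | yes | no |
| Main tool | conjectured CGMT | Hamilton–Jacobi interpolation | optimality condition |

Our ingredients have the following origins.

1. **Leave-one-out expansions.** The method of Section 3 is that of El Karoui et al. (2013) and El Karoui (2018). Mai and Liao (2025) and Louart (2026) use it for further non-Gaussian designs. The resolvent computation follows Silverstein and Bai (1995) and Bai and Zhou (2008).
2. **Normal approximation.** Our martingale decomposition is a variant of the method of Chatterjee (2008). Louart (2026) applies that method to fixed projections of $\hat\theta$, using second-order leave-one-out expansions. Averaging over the direction of projection is a classical idea (Diaconis and Freedman, 1984; Jiang et al., 2019). Zhang et al. use it for ERM, through a Stein kernel obtained under a Poincaré inequality. Our observation is that, after this averaging, the random variance in Chatterjee's method need not be shown to concentrate.
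3. **Convexity of the limiting problem.** Our stability argument is an elementary version of the Hilbert-space view of such systems; see Bellec and Koriyama (2023). Zhang et al. also prove existence and uniqueness under their hypotheses.

### 1.3 Notations and Organization of the Paper

The test pair $(x,y)$, the Gaussian variable $z$ and the training data are independent. We write $X=(x_1,\dots,x_n)$ and $\theta_0=\hat\theta-\mu_{\hat\theta}$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Constants $C$ depend only on those in Assumptions 1–3. The letter $B$ denotes a deterministic $p\times p$ matrix of bounded norm.

We use a moment version of the stochastic domination notation of random matrix theory. We write $T\prec a_n$, or $T=O_\prec(a_n)$, if

$$
(\mathbb E\|T\|^q)^{1/q}\le C_{q,\varepsilon}\,n^\varepsilon a_n\qquad\text{for all }q\ge1,\ \varepsilon>0 .
$$

We write $T\simeq T'$ if $T-T'\prec n^{-1/2}$. These bounds are always uniform in the indices and in bounded deterministic vectors and matrices. They can be added, multiplied and passed through conditional expectations. They also survive a maximum over $O(n)$ terms, as one sees by taking $q$ large.

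Section 2 gives the assumptions. Sections 3 and 4 contain the two probabilistic estimates. Section 5 deduces the main theorem, and Section 6 treats the test score. All proofs are in the appendices.

## 2 Preliminaries and Problem Setup

The data law, loss and regularizer may depend on $n$. The positive constants $C,c,\lambda,m$ do not. The label space carries a metric $d_{\mathcal Y}$.

**Assumption 1 (Concentration).** We have $p\le Cn$ and $\|\mathbb Ex\|\le C$. Every function $f$ of the training data that is $1$-Lipschitz for the distance $\big(\sum_i(\|x_i-x_i'\|^2+d_{\mathcal Y}(y_i,y_i')^2)\big)^{1/2}$ satisfies $\mathbb P(|f-\mathbb Ef|\ge t)\le Ce^{-ct^2}$.

**Assumption 2 (Regularity).** The functions $\mathcal L_y$ and $\rho$ are $\mathcal C^2$, with $0\le\mathcal L_y''\le\lambda$ and $mI\preceq\nabla^2\rho\preceq\lambda I$. For each $u$, the map $y\mapsto\mathcal L_y'(u)$ is $\lambda$-Lipschitz. At the origin, $\mathcal L_y(0)$ is integrable, $|\mathbb E\mathcal L_y'(0)|\le C$ and $\|\nabla\rho(0)\|\le C$.

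**Assumption 3 (Near separability).** The function $\rho$ is $\mathcal C^3$, and everywhere $\|\nabla^3\rho\|\le C$ and $\|\operatorname{OffDiag}(\nabla^3\rho)\|\le Cp^{-1/2}$. Here $\operatorname{OffDiag}$ sets the entries with indices $(j,j,j)$ to zero.

**Lemma 2.1.** *Under Assumptions 1–3:*

*(a) For deterministic unit vectors $u$, every moment of $u^\top x$, $\mathcal L_y'(0)$, $\|X\|/\sqrt n$ and $\|\hat\theta\|$ is bounded uniformly in $n$. In particular $\|C_x\|\le\|\mathbb E[xx^\top]\|\le C$.*

*(b) $x^\top Bx-\operatorname{tr}(BC_x)\prec\sqrt n\,\|B\|$.*

*(c) For all $\theta,v\in\mathbb R^p$,*

$$
\|\nabla\rho(\theta+v)-\nabla\rho(\theta)-Hv\|\le C(\|\theta\|+\|v\|)\,\|v\|_\infty .
$$

By conditioning, (a) and (b) also apply to random vectors and matrices independent of $x$. Assumptions 1 and 3 enter the proof only through this lemma and the bound $p\le Cn$.

All further concentration comes from the following standard consequence of Burkholder's inequality.

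**Lemma 2.2.** *Let $T$ be a real function of the training data. Suppose that for each $i$ there is a function $T_i$ of the samples other than $i$ with $T-T_i\prec1/n$. Then $T\simeq\mathbb ET$.*

## 3 Leave-One-Out Expansion for Smooth Losses

Assumptions 1–3 are in force from now on. Call the loss *smooth* if each of its derivatives of order at least two exists and is bounded uniformly in $u$, $y$ and $n$. Constants implicit in $\prec$ may depend on these bounds. Smoothness will be removed by a convolution in the proof of Theorem 5.4.

Let $F_i$ be the objective in (1) with the $i$th loss term deleted, and let $\theta_{-i}$ be its minimizer. Put

$$
\delta_i=\hat\theta-\theta_{-i},\qquad g_i=\mathcal L_{y_i}'(x_i^\top\hat\theta),\qquad d_i=\mathcal L_{y_i}''(x_i^\top\hat\theta).
$$

Define three matrices, each of norm at most $1/m$, by

$$
G^{-1}=H+\frac1n\sum_jd_jx_jx_j^\top,\qquad
\tilde G_i^{-1}=G^{-1}-\frac{d_i}nx_ix_i^\top,\qquad
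G_i^{-1}=H+\frac1n\sum_{j\ne i}\mathcal L_{y_j}''(x_j^\top\theta_{-i})\,x_jx_j^\top .
$$

The matrix $G_i$ does not depend on sample $i$. Finally, let $\tau(B)=\frac1n\operatorname{tr}(B\,\mathbb E[G]\,C_x)$.

**Proposition 3.1 (Effect of one sample).** *Suppose the loss is smooth.*

*(a) We have $g_i\prec1$ and $\delta_i=-\frac1ng_iG_ix_i+O_\prec(1/n)$. Consequently $\delta_i\prec n^{-1/2}$, and*

$$
w^\top\delta_i\prec1/n\quad\text{whenever $w\prec1$ is a function of the samples other than $i$.}\tag{3}
$$

*(b) We have $\|\theta_0\|_\infty\prec n^{-1/2}$, and*

$$
\tfrac1nx_i^\top B\tilde G_ix_i\simeq\tau(B),\qquad x_i^\top B\delta_i\simeq-g_i\tau(B).
$$

Thus one sample moves $\hat\theta$ by about $n^{-1/2}$ in norm, but only by about $1/n$ in a direction chosen independently of that sample.

## 4 Gaussian Integration by Parts for the Test Score

Call a function $\phi(s)=\phi(x,y;s)$ *admissible* if, for each $k\ge0$, it satisfies $|\phi^{(k)}(s)|\le R_k(x,y)(1+s^2)$ with $R_k\prec1$. Derivatives are taken in $s$. No regularity in $(x,y)$ is required beyond measurability.

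**Proposition 4.1 (Integration by parts).** *Suppose the loss is smooth, and let $\alpha=\operatorname{tr}(C_xC_{\hat\theta})^{1/2}$. Uniformly over admissible functions with common bounds:*

*(a)* $\ \mathbb E\big[x^\top B\theta_0\;\phi(x^\top\hat\theta)\big]\simeq\operatorname{tr}(BC_{\hat\theta}C_x)\;\mathbb E\,\phi'(x^\top\hat\theta)$.

*(b)* $\ \mathbb E\,\phi(x^\top\hat\theta)\simeq\mathbb E\,\phi(x^\top\mu_{\hat\theta}+\alpha z)$.

The idea is as follows. Revealing the samples one at a time turns the left side of (a) into a sum of terms $\mathbb E[x^\top B\Gamma_ix\;\phi']$, where the random matrices $\Gamma_i$ satisfy $\sum_i\mathbb E\Gamma_i=C_{\hat\theta}$. Lemma 2.1(b) replaces each quadratic form by a trace. The test sample then appears only in $\phi'$, and the average of $\phi'$ over the test sample is nearly deterministic by (3). Only the mean of $\Gamma_i$ therefore matters, and we never have to study its fluctuations.

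## 5 Fixed-Point and Min–Max Characterization of ERM Asymptotics

For $\kappa\ge0$, the map $s\mapsto s+\kappa\mathcal L_y'(s)$ is an increasing bijection of $\mathbb R$. Define $\psi_y=\psi_y(\cdot\,;\kappa)$ by the first identity below. The second follows by differentiation.

$$
\psi_y\big(s+\kappa\mathcal L_y'(s)\big)=\mathcal L_y'(s),\qquad
\psi_y'\big(s+\kappa\mathcal L_y'(s)\big)=\frac{\mathcal L_y''(s)}{1+\kappa\mathcal L_y''(s)}\in[0,\lambda].\tag{4}
$$

Monotonicity of $\mathcal L_y'$ gives $|\psi_y(u)|\le|\mathcal L_y'(u)|$. For a smooth loss and bounded $\kappa$, all derivatives of $\psi_y$ of positive order are bounded. For $\kappa>0$, the standard envelope formulas read $\partial_ue_{\mathcal L_y}=\psi_y$ and $\partial_\kappa e_{\mathcal L_y}=-\psi_y^2/2$.

To a triple $(\mu,\alpha,\kappa)\in\mathbb R^p\times[0,\infty)^2$ we attach

$$
U=\mu^\top x+\alpha z,\qquad g=\psi_y(U),\qquad\beta=(\mathbb Eg^2)^{1/2},\qquad\nu=\mathbb E\psi_y'(U).\tag{5}
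$$

Gaussian integration by parts gives $\mathbb E[zg]=\nu\alpha$. The fixed-point system of Yaakoubi et al. (their Theorem 4.4) can then be written as

$$
\nabla\rho(\mu)+\mathbb E[xg]=0,\qquad\kappa=K(\nu),\qquad\alpha^2=\beta^2A(\nu).\tag{6}
$$

The estimator nearly solves this system.

**Proposition 5.1 (Approximate equations).** *For a smooth loss, the triple $\big(\mu_{\hat\theta},\operatorname{tr}(C_xC_{\hat\theta})^{1/2},\tau(I)\big)$ satisfies the three equations (6) with $\simeq$ in place of $=$.*

The next two statements do not involve the training data and do not require smoothness.

**Proposition 5.2 (Existence and stability).**

*(a) System (6) has a solution, and every solution satisfies $\|\mu\|+\alpha+\kappa\le C$.*

*(b) Let $(\mu_*,\alpha_*,\kappa_*)$ solve (6), and let $0\le\varepsilon\le1$. Let $\tilde{\mathcal L}$ satisfy Assumption 2 and $\sup|\tilde{\mathcal L}_y'-\mathcal L_y'|\le\varepsilon$. Consider a triple with $\|\mu\|+\alpha+\kappa\le R$, and compute (5) using $\tilde{\mathcal L}$. If*

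$$
\|\nabla\rho(\mu)+\mathbb E[xg]\|+|\kappa-K(\nu)|+\big|\alpha-\beta\sqrt{A(\nu)}\big|\le\varepsilon,
$$

*then $\|\mu-\mu_*\|^2+|\alpha-\alpha_*|^2\le C_R\,\varepsilon$.*

Taking $\varepsilon=0$ shows that all solutions of (6) have the same pair $(\mu_*,\alpha_*)$. This is the saddle-point pair.

**Proposition 5.3 (Saddle point).** *The stationary points of $\mathcal J$ with $\alpha,\kappa,\beta,\nu>0$ are exactly the solutions of (5)–(6) for which these four numbers are positive. If a solution has $\alpha_*\nu_*>0$, then $(\mu_*,\alpha_*)$ is the unique minimizer of $\sup_{\beta,\nu>0}\inf_{\kappa>0}\mathcal J$ over $\mathbb R^p\times(0,\infty)$.*

In the remaining cases, either $\alpha_*=0$ or the loss is almost surely affine. System (6) still defines $(\mu_*,\alpha_*)$ there, and the theorem includes these cases.

**Theorem 5.4 (Limiting asymptotics).** *Under Assumptions 1–3,*

$$
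\|\mu_{\hat\theta}-\mu_*\|\xrightarrow[n\to\infty]{}0\qquad\text{and}\qquad\operatorname{tr}(C_xC_{\hat\theta})-\alpha_*^2\xrightarrow[n\to\infty]{}0 .
$$

**Remark 5.5 (Reading the original statement).**

*Order of optimization.* The displayed definition in Yaakoubi et al. places $\min_\kappa$ outside $\max_{\beta,\nu}$. Taken literally, its value is $+\infty$: choose $\nu$ so large that $K(\nu)<\kappa$, and let $\beta\to\infty$. Their Theorem 4.4 treats the pair as part of a stationary point, and their Appendix C first obtains the minimum over $\kappa$ inside the maximum over $\beta$. Proposition 5.3 covers both readings.

*Normalization.* Their Assumption 2 is worded as a bound on $\mathcal L_y(0)$, whereas their Appendix B uses a bound on $\mathcal L_y'(0)$. For nonnegative losses the first implies the second, because $\mathcal L_y'(0)^2\le2\lambda\mathcal L_y(0)$. For signed losses the slope bound cannot be omitted. Indeed, take $p=1$, $y=x\sim\mathcal N(1,1)$, $\mathcal L_y(u)=(n+y)u$ and $\rho(\theta)=\theta^2/2$. Then $\mathcal L_y(0)=0$, but $\operatorname{tr}(C_xC_{\hat\theta})-\alpha_*^2=2+4/n$.

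## 6 Law of the Test Score

For their Theorem 6.1, Yaakoubi et al. add a hypothesis called *minimizer universality*. It requires that

$$
\mathbb Ef(u_n^\top\hat\theta)-\mathbb Ef(u_n^\top\gamma)\to0,\qquad\gamma\sim\mathcal N(\mu_{\hat\theta},C_{\hat\theta}),
$$

for every bounded measurable $f$ and every bounded deterministic sequence $(u_n)$. For Lipschitz test functions this hypothesis is unnecessary.

**Theorem 6.1 (Test score).** *Under Assumptions 1–3, the convergence*

$$
\mathbb E\,f(x^\top\hat\theta,y)-\mathbb E\,f(x^\top\mu_*+\alpha_*z,y)\longrightarrow0
$$

*holds:*

*(a) for every bounded measurable $f$ that is Lipschitz in its first argument, uniformly in $y$;*

*(b) for every bounded measurable $f$, if minimizer universality holds and $\liminf\alpha_*>0$.*

The condition on $\alpha_*$ in (b) is absent from the original statement, but it cannot simply be dropped. Take $p=1$, independent $x\sim\mathcal N(1,1/n)$ and $y\sim\mathcal N(n^{-1/2},1)$, the loss $(u-y)^2/2$, and $\rho(\theta)=\theta^2/2$. Given $X$, the variable $2\sqrt n\,\hat\theta$ is Gaussian, with bounded mean and variance that both tend to $1$ in probability. Hence minimizer universality holds, and $\mathbb P(x\hat\theta>0)\to\mathbb P(z>-1)$. On the other hand, (6) gives $\mu_*\sim1/(2\sqrt n)$ and $0<\alpha_*=O(n^{-3/2})$, so $\mathbb P(x\mu_*+\alpha_*z>0)\to1$.

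## References

- Bai, Z. and Zhou, W. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 18, 2008.
- Bellec, P. C. and Koriyama, T. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254, 2023.
- Burkholder, D. L. Distribution function inequalities for martingales. *Annals of Probability*, 1, 1973.
- Chatterjee, S. A new method of normal approximation. *Annals of Probability*, 36, 2008.
- Diaconis, P. and Freedman, D. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12, 1984.
- El Karoui, N. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probability Theory and Related Fields*, 170, 2018.
- El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. On robust regression with high-dimensional predictors. *PNAS*, 110, 2013.
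- Jiang, H., Lee, Y. T. and Vempala, S. S. A generalized central limit conjecture for convex bodies. arXiv:1909.13127, 2019.
- Louart, C. A central limit theorem for regularized M-estimators. arXiv:2608.15034, 2026.
- Mai, X. and Liao, Z. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. *ICLR*, 2025. arXiv:2410.05609.
- Silverstein, J. W. and Bai, Z. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54, 1995.
- Yaakoubi, M. C., Louart, C., Tiomoko, M. and Liao, Z. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.
- Zhang, T., Louart, C., Tiomoko, M. and Liao, Z. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.

## A Proofs of Sections 2 and 3 results

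We write $\mathbb E_i$ for conditional expectation given the first $i$ samples, $\mathbb E^{(i)}$ for integration over sample $i$ alone, and $\mathbb E_{x,y}$ for integration over the test pair alone.

**Proof of Lemma 2.1.** (a) The variables $u^\top x$ and $\mathcal L_y'(0)$ are Lipschitz functions of one sample and have bounded means. For unit vectors $u$ and $w$, the variable $u^\top Xw$ is $1$-Lipschitz with mean $O(\sqrt n)$. The norm $\|X\|$ is at most twice its maximum over two $1/4$-nets, of sizes at most $9^p$ and $9^n$. A union bound controls the moments of $\|X\|/\sqrt n$. Finally, strong convexity gives

$$
m\|\hat\theta\|\le\|\nabla\rho(0)\|+\frac{\|X\|}{\sqrt n}\Big(\frac1n\sum_j\mathcal L_{y_j}'(0)^2\Big)^{1/2}.
$$

The same bound holds for $\theta_{-i}$.

(b) By symmetrizing, rescaling and separating positive and negative parts, we may assume $0\preceq B\preceq I$. Then $f=\|B^{1/2}x\|$ is $1$-Lipschitz, so $f-\mathbb Ef\prec1$, and $\mathbb Ef\le C\sqrt n$. Hence $f^2-\mathbb E[f^2]\prec\sqrt n$. Moreover $\mathbb E[f^2]=\operatorname{tr}(BC_x)+O(1)$.

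(c) Splitting the tensor into its diagonal and off-diagonal parts gives, at every point,

$$
\|\nabla^3\rho[a,v,\cdot]\|\le C\|a\|\|v\|_\infty+Cp^{-1/2}\|a\|\|v\|\le2C\|a\|\|v\|_\infty .
$$

Integrating from $0$ to $a$ yields $\|(\nabla^2\rho(a)-H)v\|\le2C\|a\|\|v\|_\infty$. Now put $a=\theta+tv$ and integrate over $t\in[0,1]$. ∎

**Proof of Lemma 2.2.** The variable $T-\mathbb ET$ is the sum of the martingale differences $\zeta_i=(\mathbb E_i-\mathbb E_{i-1})(T-T_i)\prec1/n$. For $q\ge2$, the inequality of Burkholder (1973), followed by Minkowski's inequality, gives

$$
\Big\|\sum_i\zeta_i\Big\|_{L^q}^2\le C_q\sum_i\|\zeta_i\|_{L^q}^2 .\qquad∎
$$

**Proof of Proposition 3.1.** (a) We have $\nabla F_i(\theta_{-i})=0$ and $\nabla F_i(\hat\theta)=-g_ix_i/n$. Convexity gives $g_i\,x_i^\top\delta_i\le0$. Since $\mathcal L_{y_i}'$ is nondecreasing, it follows that $g_i\big(g_i-\mathcal L_{y_i}'(x_i^\top\theta_{-i})\big)\le0$. Therefore $|g_i|\le|\mathcal L_{y_i}'(x_i^\top\theta_{-i})|\prec1$.

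Put $v=-g_iG_ix_i/n$. Because $x_i$ is independent of $G_i$ and of the other samples,

$$
\|v\|\prec n^{-1/2},\qquad\|v\|_\infty\prec n^{-1},\qquad\max_{j\ne i}|x_j^\top v|\prec n^{-1/2}.
$$

With $\Lambda=\sup|\mathcal L_y'''|$, Taylor's formula and Lemma 2.1(c) give

$$
\|\nabla F_i(\theta_{-i}+v)-G_i^{-1}v\|\le\Lambda\frac{\|X\|}{\sqrt n}\max_{j\ne i}|x_j^\top v|^2+C(\|\theta_{-i}\|+\|v\|)\|v\|_\infty\prec\frac1n .
$$

But $G_i^{-1}v=\nabla F_i(\hat\theta)$, so strong convexity yields $\delta_i-v\prec1/n$. For $w$ as in (3) we have $w^\top G_ix_i\prec1$, which proves (3).

(b) By (3) and Lemma 2.2, every coordinate of $\theta_0$ is $O_\prec(n^{-1/2})$. This is the first claim.

By (3), $x_j^\top\delta_i\prec n^{-1/2}$ for $j\ne i$. Hence

$$
V:=\tilde G_i^{-1}-G_i^{-1}=\frac1n\sum_{j\ne i}b_jx_jx_j^\top,\qquad b_j=\mathcal L_{y_j}'''(x_j^\top\theta_{-i})\,x_j^\top\delta_i+O_\prec(1/n).
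$$

We have $\|V\|\le\max_j|b_j|\,\|X\|^2/n\prec n^{-1/2}$. The resolvent identity therefore gives $\tilde G_i-G_i=-G_iVG_i+O_\prec(1/n)$, and in particular $\tilde G_i\simeq G_i$. Also, $G-\tilde G_i$ has bounded norm and rank at most one. It follows that

$$
\tfrac1n\operatorname{tr}\big(B(G-G_i)\big)=-w^\top\delta_i+O_\prec(1/n),\qquad
w=\frac1{n^2}\sum_{j\ne i}\mathcal L_{y_j}'''(x_j^\top\theta_{-i})\,(x_j^\top G_iBG_ix_j)\,x_j .
$$

The vector $w$ does not depend on sample $i$, and $\|w\|\le\Lambda\|B\|m^{-2}n^{-3/2}\|X\|^3\prec1$. By (3) and Lemma 2.2,

$$
\tfrac1n\operatorname{tr}(BG_i)\simeq\tfrac1n\operatorname{tr}(BG)\simeq\tfrac1n\operatorname{tr}(B\,\mathbb E[G]).
$$

Apply this with $C_xB$ in place of $B$, and use Lemma 2.1(b):

$$
\tfrac1nx_i^\top B\tilde G_ix_i\simeq\tfrac1nx_i^\top BG_ix_i\simeq\tfrac1n\operatorname{tr}(BG_iC_x)\simeq\tau(B).
$$

Part (a) now gives $x_i^\top B\delta_i\simeq-g_i\tau(B)$. ∎

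## B Proofs of Section 4 results

**Proof of Proposition 4.1.** (a) Write $S=x^\top\hat\theta$ and $S_i=x^\top\theta_{-i}$. Both are $O_\prec(1)$, and $S-S_i=x^\top\delta_i\prec n^{-1/2}$.

*Step 1: the test average concentrates.* Let $f(\theta)=\mathbb E_{x,y}\,\phi'(x^\top\theta)$. Taylor's formula gives

$$
f(\hat\theta)-f(\theta_{-i})=w^\top\delta_i+O_\prec(1/n),\qquad w=\mathbb E_{x,y}[\phi''(S_i)\,x].
$$

The vector $w$ does not depend on sample $i$, and $\|w\|^2\le\|\mathbb E[xx^\top]\|\;\mathbb E_{x,y}[\phi''(S_i)^2]\prec1$. By (3) and Lemma 2.2,

$$
f(\theta_{-i})\simeq f(\hat\theta)\simeq\mathbb E\phi'(S).\tag{7}
$$

*Step 2: martingale decomposition.* We have $\theta_0=\sum_iD_i$, where

$$
D_i=(\mathbb E_i-\mathbb E_{i-1})\hat\theta=(\mathbb E_i-\mathbb E_{i-1})\delta_i\prec n^{-1/2},\qquad\mathbb E^{(i)}D_i=0 .
$$

Define $\Gamma_i=\mathbb E^{(i)}[D_i\delta_i^\top]$. We claim that

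$$
\sum_i\mathbb E\Gamma_i=C_{\hat\theta},\qquad\Gamma_i\prec n^{-2}.\tag{8}
$$

The identity follows from $\mathbb E[D_i\theta_{-i}^\top]=0$, which gives $\sum_i\mathbb E\Gamma_i=\mathbb E[\theta_0\hat\theta^\top]$. For the bound, Cauchy–Schwarz gives

$$
\|\Gamma_i\|^2\le\mathbb E^{(i)}[(u^\top D_i)^2]\;\mathbb E^{(i)}[(v^\top\delta_i)^2],
$$

where $u$ and $v$ are top unit eigenvectors of $\mathbb E^{(i)}[D_iD_i^\top]$ and $\mathbb E^{(i)}[\delta_i\delta_i^\top]$. We may choose $u$ as a measurable function of the first $i-1$ samples, and $v$ as one of the samples other than $i$. By (3), both $v^\top\delta_i$ and $u^\top D_i=(\mathbb E_i-\mathbb E_{i-1})(u^\top\delta_i)$ are $O_\prec(1/n)$. This proves (8).

*Step 3: conclusion.* Since $\mathbb E^{(i)}D_i=0$ and $S_i$ does not depend on sample $i$,

$$
\begin{aligned}
\mathbb E[x^\top BD_i\,\phi(S)]
&=\mathbb E\big[x^\top BD_i\,(\phi(S)-\phi(S_i))\big]\\
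&=\mathbb E\big[x^\top B\Gamma_ix\;\phi'(S_i)\big]+O_\prec(n^{-3/2})\\
&=\mathbb E\big[\operatorname{tr}(B\Gamma_iC_x)\,f(\theta_{-i})\big]+O_\prec(n^{-3/2})\\
&=\operatorname{tr}\big(B\,\mathbb E[\Gamma_i]\,C_x\big)\,\mathbb E\phi'(S)+O_\prec(n^{-3/2}).
\end{aligned}
$$

The second line uses Taylor's formula and integration over sample $i$. The third uses Lemma 2.1(b), the bound in (8), and integration over $(x,y)$. The fourth uses (7) and $\operatorname{tr}(B\Gamma_iC_x)\prec1/n$. Summing over $i$ proves (a).

(b) For $t\in[0,\pi/2]$, put $W_t=x^\top\mu_{\hat\theta}+x^\top\theta_0\cos t+\alpha z\sin t$. The function

$$
s\mapsto\mathbb E_z\,\phi'\big((1-\cos t)\,x^\top\mu_{\hat\theta}+s\cos t+\alpha z\sin t\big)
$$

is admissible, uniformly in $t$. Part (a) with $B=I$, and ordinary Gaussian integration by parts, give respectively

$$
\mathbb E[x^\top\theta_0\,\phi'(W_t)]\simeq\alpha^2\cos t\;\mathbb E\phi''(W_t),\qquad
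\mathbb E[\alpha z\,\phi'(W_t)]=\alpha^2\sin t\;\mathbb E\phi''(W_t).
$$

Hence $\frac d{dt}\mathbb E\phi(W_t)\simeq0$. Integrate over $[0,\pi/2]$. ∎

## C Proofs of Section 5 results

**Proof of Proposition 5.1.** Let $(\mu,\alpha,\kappa)$ be the triple in the statement. Use the notation (5), and write $Q=Q(\nu)$.

Proposition 3.1(b) gives $x_1^\top\hat\theta+\kappa g_1\simeq x_1^\top\theta_{-1}$. Since $\psi_y$ and $\psi_y'$ are Lipschitz, (4) yields

$$
g_1\simeq\psi_{y_1}(x_1^\top\theta_{-1}),\qquad\frac{d_1}{1+\kappa d_1}\simeq\psi_{y_1}'(x_1^\top\theta_{-1}).
$$

Now $(x_1,y_1,\theta_{-1})$ has the same law as $(x,y,\theta_{-1})$, and $x^\top B\theta_{-1}\simeq x^\top B\hat\theta$. We can therefore apply Proposition 4.1. Use its part (b) with $\phi=\psi_y^2$, $\phi=\psi_y'$ and $\phi=(u^\top x)\psi_y$, uniformly over unit vectors $u$. Use its part (a) with $\phi=\psi_y$. We obtain

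$$
\begin{gathered}
\mathbb Eg_1^2\simeq\beta^2,\qquad\mathbb E\frac{d_1}{1+\kappa d_1}\simeq\nu,\qquad\mathbb E[g_1x_1]\simeq\mathbb E[gx],\\
\mathbb E\big[g_1\,x_1^\top B(\theta_{-1}-\mu)\big]\simeq\nu\operatorname{tr}(BC_{\hat\theta}C_x).
\end{gathered}\tag{9}
$$

*Equation for $\mu$.* By Lemma 2.1(c) and the bound on $\|\theta_0\|_\infty$, the optimality condition of (1) becomes

$$
\nabla\rho(\mu)+H\theta_0+\frac1n\sum_ig_ix_i\simeq0 .\tag{10}
$$

Take expectations. Exchangeability and (9) give $\nabla\rho(\mu)+\mathbb E[xg]\simeq0$.

*Equation for $\kappa$.* Multiply $I=GH+\frac1n\sum_id_iGx_ix_i^\top$ by $B$ and take the expected normalized trace. The Sherman–Morrison formula, Proposition 3.1(b) and (9) give

$$
\tfrac1n\operatorname{tr}B-\tfrac1n\operatorname{tr}(B\,\mathbb E[G]H)
=\mathbb E\frac{d_1\,x_1^\top B\tilde G_1x_1/n}{1+d_1\,x_1^\top\tilde G_1x_1/n}\simeq\nu\,\tau(B).
$$

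That is, $\frac1n\operatorname{tr}B\simeq\frac1n\operatorname{tr}(B\,\mathbb E[G]\,Q^{-1})$. Replacing $B$ by $QC_xB$ yields

$$
\tau(B)\simeq\tfrac1n\operatorname{tr}(QC_xB).\tag{11}
$$

For $B=I$ this is $\kappa\simeq K(\nu)$.

*Equation for $\alpha$.* Take the inner product of (10) with $B\theta_0$, and then expectations. Since $\mathbb E\theta_0=0$,

$$
\operatorname{tr}(HBC_{\hat\theta})+\mathbb E[g_1x_1^\top B\theta_0]\simeq0 .
$$

Split $\theta_0=(\theta_{-1}-\mu)+\delta_1$. By (9) and Proposition 3.1(b), the second term is $\simeq\nu\operatorname{tr}(C_xBC_{\hat\theta})-\beta^2\tau(B)$. Therefore $\operatorname{tr}(Q^{-1}BC_{\hat\theta})\simeq\beta^2\tau(B)$. Choosing $B=QC_x$ and using (11) gives $\alpha^2\simeq\beta^2A(\nu)$. ∎

In the next two proofs, we also attach to a triple the quantities $s=U-\kappa g$ and $M=\beta Q(\nu)N$, where $N=(C_x/n)^{1/2}$. By (4), $g$ is the derivative of the loss at $s$. With the Frobenius inner product,

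$$
HM+\nu C_xM=\beta N,\qquad\|C_x^{1/2}M\|_F=\beta\sqrt{A(\nu)},\qquad\langle N,M\rangle=\beta K(\nu).\tag{12}
$$

**Proof of Proposition 5.2.** (a) For fixed $(\alpha,\kappa)$, the left side of the first equation in (6) is the gradient of an $m$-strongly convex function of $\mu$. It has a unique zero, which is continuous in $(\alpha,\kappa)$. The resulting $\beta$ and $\nu$ are continuous by dominated convergence. For any $r>0$, Brouwer's theorem gives a fixed point of

$$
(\alpha,\kappa)\mapsto\big(\min\{r,\beta\sqrt{A(\nu)}\},\,K(\nu)\big)\qquad\text{on }[0,r]\times[0,K(0)].
$$

At this point, and at any solution of (6), we have $\nu\alpha^2\le\kappa\beta^2$, because $\nu A(\nu)\le K(\nu)$. Put $g_0=\mathcal L_y'(0)$. Since $0\le\mathcal L_y''\le\lambda$ and $\mathbb E[g_0z]=0$,

$$
\begin{aligned}
\lambda^{-1}\mathbb E(g-g_0)^2\le\mathbb E[(g-g_0)s]
&=-\mu^\top\nabla\rho(\mu)+\nu\alpha^2-\kappa\beta^2-\mu^\top\mathbb E[g_0x]+\kappa\,\mathbb E[g_0g]\\
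&\le-m\|\mu\|^2+C(\|\mu\|+\beta).
\end{aligned}
$$

Thus $\|\mu\|+\beta\le C$, independently of $r$. The functions $A$ and $K$ are bounded by $C$. For large $r$ the truncation is therefore inactive, and (a) follows.

(b) Write $\Delta q=q-q_*$ for any quantity $q$. The scalars $\alpha,\kappa,\beta,\nu,\mathbb E|s|$ and their starred versions are bounded by $C_R$. For $t,t_*\ge0$ and vectors $v,v_*$ in a Hilbert space, Cauchy–Schwarz gives

$$
\langle\Delta(tv),\Delta v\rangle\ge\Delta(t\|v\|)\,\Delta\|v\|.\tag{13}
$$

Monotonicity of $\mathcal L_y'$ gives $\mathbb E[\Delta g\,\Delta s]\ge-C_R\varepsilon$. On the other hand,

$$
\mathbb E[\Delta g\,\Delta s]=\Delta\mu^\top\Delta\mathbb E[xg]+\Delta\alpha\,\Delta(\nu\alpha)-\mathbb E[\Delta g\,\Delta(\kappa g)].
$$

Use the first equation and the strong convexity of $\rho$ on the first term, and (13) on the last. This yields

$$
m\|\Delta\mu\|^2+\Delta\beta\,\Delta(\kappa\beta)\le\Delta\alpha\,\Delta(\nu\alpha)+C_R\varepsilon .
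$$

Next, pair $H\Delta M+\Delta(\nu C_xM)=(\Delta\beta)N$ with $\Delta M$. Apply (13) with $v=C_x^{1/2}M$, then (12) and the other two equations:

$$
m\|\Delta M\|_F^2+\Delta\alpha\,\Delta(\nu\alpha)\le\Delta\beta\,\Delta(\kappa\beta)+C_R\varepsilon .
$$

When these two inequalities are added, the mixed terms cancel. Hence $\|\Delta\mu\|^2+\|\Delta M\|_F^2\le C_R\varepsilon$. Finally, $|\Delta\alpha|\le C\|\Delta M\|_F+\varepsilon$ by (12). ∎

**Proof of Proposition 5.3.** Stationarity in $\alpha$ and $\kappa$ gives the formulas for $\nu$ and $\beta$ in (5). Since $K'=-A$, stationarity in $\mu$, $\beta$ and $\nu$ gives (6). These steps are reversible.

Now suppose $t=\alpha_*\nu_*>0$. Then $C_x\ne0$ and $\beta_*,\kappa_*>0$. Let $\mathcal J_*$ be the stationary value, and put $\Psi=\sup_{\beta,\nu>0}\inf_{\kappa>0}\mathcal J$.

*Lower bound.* Convexity of $\mathcal L_y$ at $s_*$ and Young's inequality give

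$$
e_{\mathcal L_y}(u;\kappa)+\tfrac12\kappa g_*^2\ge\mathcal L_y(s_*)+g_*(u-s_*),
$$

with equality at $(u,\kappa)=(U_*,\kappa_*)$. Choosing $(\beta,\nu)=(\beta_*,t/\alpha)$, we get

$$
\Psi(\mu,\alpha)\ge\mathbb E[\mathcal L_y(s_*)-g_*s_*]+\big[\rho(\mu)-\nabla\rho(\mu_*)^\top\mu\big]+\tfrac12\big[t\alpha-\beta_*^2K(t/\alpha)\big].
$$

If $c_j$ are the eigenvalues of $H^{-1/2}C_xH^{-1/2}$, then $K(t/\alpha)=\frac1n\sum_j\alpha c_j/(\alpha+tc_j)$ is strictly concave in $\alpha$. The right side is thus strictly convex in $(\mu,\alpha)$. At $(\mu_*,\alpha_*)$ it equals $\mathcal J_*$, and its gradient vanishes by (6). Hence $\Psi>\mathcal J_*$ at every other point.

*Upper bound.* Given $\beta,\nu>0$, choose $\kappa=\kappa_*\beta_*/\beta$ and use $s_*$ as a competitor in the envelope:

$$
\tfrac12\beta^2\kappa+\mathbb E\,e_{\mathcal L_y}(U_*;\kappa)\le\mathbb E\mathcal L_y(s_*)+\beta\beta_*\kappa_* .
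$$

The number $-\frac12\beta^2K(\nu)$ is the minimum of $\frac12\langle Z,(H+\nu C_x)Z\rangle-\beta\langle N,Z\rangle$ over matrices $Z$. Taking $Z=M_*$ gives

$$
-\tfrac12\nu\alpha_*^2-\tfrac12\beta^2K(\nu)\le\tfrac12\langle M_*,HM_*\rangle-\beta\beta_*\kappa_* .
$$

The sum of the two right sides does not depend on $(\beta,\nu)$, and both inequalities are equalities at $(\beta_*,\nu_*)$. Therefore $\Psi(\mu_*,\alpha_*)\le\mathcal J_*$. ∎

**Proof of Theorem 5.4.** Fix a small $\eta>0$ and put $\mathcal L_y^\eta(u)=\mathbb E_z\mathcal L_y(u+\eta z)$. This loss is smooth and satisfies Assumption 2 uniformly in $\eta$. Its derivative differs from $\mathcal L_y'$ by at most $\lambda\eta$. By strong convexity, the corresponding minimizer satisfies

$$
\|\hat\theta^\eta-\hat\theta\|\le\frac{\lambda\eta}m\frac{\|X\|}{\sqrt n},\qquad\text{so}\qquad\mathbb E\|\hat\theta^\eta-\hat\theta\|^2\le C\eta^2.\tag{14}
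$$

Let $(\mu^\eta,\alpha^\eta,\kappa^\eta)$ be the triple of Proposition 5.1 for $\mathcal L^\eta$. It is bounded uniformly in $n$ and $\eta$, by Lemma 2.1(a) and $\|G\|\le1/m$. For large $n$, Proposition 5.1 shows that it satisfies the hypothesis of Proposition 5.2(b) with $\varepsilon=\lambda\eta$. Here we use $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$. Consequently

$$
\limsup_n\big(\|\mu^\eta-\mu_*\|+|\alpha^\eta-\alpha_*|\big)\le C\sqrt\eta .\tag{15}
$$

The number $\alpha=\operatorname{tr}(C_xC_{\hat\theta})^{1/2}$ is the $L^2$ norm of $C_x^{1/2}\theta_0$. So (14) gives $\|\mu^\eta-\mu_{\hat\theta}\|+|\alpha^\eta-\alpha|\le C\eta$. Let $\eta\to0$. Since $\alpha$ and $\alpha_*$ are bounded, the theorem follows. ∎

## D Proofs of Section 6 results

**Proof of Theorem 6.1.** (a) Convolve $f$ in its first argument with a Gaussian of standard deviation $\eta$, and replace $\hat\theta$ by $\hat\theta^\eta$. By (14), this changes the expectations by $O(\eta)$. The new test function is admissible and has no larger Lipschitz constant. Proposition 4.1(b) and (15) bound the limiting discrepancy by $O(\sqrt\eta)$. Let $\eta\to0$.

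(b) We first show that minimizer universality implies

$$
\sup_{u\in\mathbb R^p}d_{\mathrm{TV}}(u^\top\hat\theta,\,u^\top\gamma)\longrightarrow0 .\tag{16}
$$

Otherwise, for some $\varepsilon>0$ and along a subsequence, there are vectors $u_n$ and Borel sets $E_n$ with $P_n'(E_n)-P_n(E_n)\ge3\varepsilon$. Here $P_n$ and $P_n'$ are the laws of $u_n^\top\hat\theta$ and $u_n^\top\gamma$. The law $P_n'$ has positive variance, since otherwise both laws are the same point mass.

Rescale $u_n$ and $E_n$ by sufficiently small factors, chosen inductively. We can then arrange that $\|u_n\|\le1$ and that there are disjoint sets $I_n=\{a_n<|s|<b_n\}$, with $a_n>0$, such that

$$
P_n'(I_n)\ge1-\varepsilon,\qquad P_n(I_n\cup\{0\})\ge1-\varepsilon .
$$

The single set $E=\bigcup_n(E_n\cap I_n)$ satisfies $P_n'(E)-P_n(E)\ge\varepsilon$ along the subsequence. This contradicts minimizer universality and proves (16).

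By (16), conditionally on $(x,y)$, we may replace $x^\top\hat\theta$ by a variable with law $\mathcal N(x^\top\mu_{\hat\theta},\sigma^2)$, where $\sigma=(x^\top C_{\hat\theta}x)^{1/2}$. Define $\sigma^\eta$ in the same way from $\hat\theta^\eta$. By (8), $\|C_{\hat\theta^\eta}\|\prec1/n$, so Lemma 2.1(b) gives $(\sigma^\eta)^2\simeq(\alpha^\eta)^2$. By (14), $\mathbb E(\sigma-\sigma^\eta)^2\le C\eta^2$. Together with (15), these estimates show that $\sigma-\alpha_*\to0$ in probability.

Theorem 5.4 also gives $x^\top(\mu_{\hat\theta}-\mu_*)\to0$ in probability. Since $\liminf\alpha_*>0$, the total variation distance between $\mathcal N(x^\top\mu_{\hat\theta},\sigma^2)$ and $\mathcal N(x^\top\mu_*,\alpha_*^2)$ tends to zero in probability. Bounded convergence finishes the proof. ∎
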